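\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dt}{\partial_t}
\newcommand{\ddt}{\partial_{tt}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\ph}{\varphi}
\newcommand{\bph}{\overline\varphi}
\newcommand{\bw}{\overline w}
\newcommand{\bu}{\overline u}
\newcommand{\bxi}{\overline\xi}
\newcommand{\thc}{\theta_c}
\newcommand{\iO}{\int_\Omega}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\J}{\mathcal J}
\newcommand{\X}{\mathcal X}
\newcommand{\B}{\mathcal B}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\Sol}{\mathcal S}
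\newcommand{\jh}{\widehat{\jmath}}

\begin{document}

\title{A minimax proof of first-order optimality conditions\\
for a Caginalp system with thermal memory\\ and double obstacle potential}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We consider the control, by a distributed heat source, of a nonconserved phase field system with thermal memory and double obstacle potential. The cost is of tracking type and the controls obey box constraints. Colli, Gilardi, Signori and Sprekels derived first-order necessary optimality conditions for this problem by a deep quench approximation. We give a short proof of their theorem, with three misprints in its formulas corrected, that does not approximate the potential or the control problem. One energy estimate shows that the reduced cost lies below a convex functional which agrees with it at the optimal control. The minimax theorem then supplies the adjoint variable of the phase equation. The only fact about the state system that we quote is its unique weak solvability. The smooth part of the potential is of class $C^2$ with Lipschitz derivative. The initial data, and the terminal temperature target if there is one, need only $H^1$ regularity. As in the original theorem, no sign or support condition is asserted for the multiplier associated with the obstacle.

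\medskip\noindent
{\bf Keywords:} phase field model, thermal memory, double obstacle potential, optimal control, necessary optimality conditions, convex majorant, minimax theorem

\medskip\noindent
{\bf AMS (MOS) Subject Classification:} 35K55, 49J20, 49J35, 49K20
\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^3$ be a bounded domain with smooth boundary $\Gamma$, let $\dn$ be the outward normal derivative, and fix $T>0$. We write $Q_t:=\Omega\times(0,t)$, $Q:=Q_T$ and $\Sigma:=\Gamma\times(0,T)$. The subject of this paper is the following problem.

\medskip\noindent
{\bf (CP)}\quad Minimize
\begin{align}
\J((\ph,w),u)&:=\frac{k_1}2\|\ph-\ph_Q\|_{L^2(Q)}^2+\frac{k_2}2\|\ph(T)-\ph_\Omega\|_{L^2(\Omega)}^2
+\frac{k_3}2\|w-w_Q\|_{L^2(Q)}^2\notag\\
&\quad+\frac{k_4}2\|w(T)-w_\Omega\|_{L^2(\Omega)}^2+\frac{k_5}2\|\dt w-w_Q'\|_{L^2(Q)}^2\notag\\
&\quad+\frac{k_6}2\|\dt w(T)-w_\Omega'\|_{L^2(\Omega)}^2+\ell\,\|u\|_{L^2(Q)}^2\label{cost}
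\end{align}
over the controls $u$ in
\[
\Uad:=\{u\in L^\infty(Q):\ u_*\le u\le u^*\ \text{a.e. in }Q\},
\]
where $u_*\le u^*$ are given in $L^\infty(Q)$ and the state solves
\begin{alignat}{2}
&\dt\ph-\Delta\ph+\xi+\tfrac2{\thc}F_2'(\ph)-\tfrac1{\thc^2}\dt w\,F_2'(\ph)=0,
\quad\xi\in\partial I_{[-1,1]}(\ph)\quad&&\text{in }Q,\label{ss1}\\
&\ddt w-\Delta(\alpha\dt w+\beta w)+F_2'(\ph)\dt\ph=u&&\text{in }Q,\label{ss2}\\
&\dn\ph=\dn(\alpha\dt w+\beta w)=0&&\text{on }\Sigma,\label{ss3}\\
&\ph(0)=\ph_0,\quad w(0)=w_0,\quad\dt w(0)=v_0&&\text{in }\Omega.\label{ss4}
\end{alignat}

This system is a variant of Caginalp's model \cite{Cag} with a heat flux of Green--Naghdi type \cite{GN}. The order parameter is $\ph$, and $w$ is the thermal displacement, whose time derivative is the temperature. The function $F_2$ is the smooth part of the potential. The subdifferential of the indicator function $I_{[-1,1]}$ confines $\ph$ to $[-1,1]$.

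Colli, Signori and Sprekels \cite{CSS} proved that \eqref{ss1}--\eqref{ss4} is well posed, and they treated the control problem for regular and logarithmic potentials. Necessary conditions in the obstacle case were obtained by Colli, Gilardi, Signori and Sprekels in \cite[Thm.~5.1]{CGSS}. Their proof, the only one we know of, uses the deep quench method (see also \cite{CFS,CGSS2}). The obstacle is replaced by logarithmic potentials, for which \cite{CSS} provides strong solutions, separation from $\pm1$, Fr\'echet differentiability and a solvable adjoint system. One then proves convergence of the states, approximates the given minimizer by means of an adapted cost, bounds the adjoint states uniformly, and passes to the limit.

For other variational inequalities, the penalty method follows a similar plan \cite{Barbu,FS}. Further approaches use directional derivatives \cite{MP,Chr} or generalized derivatives \cite{AW} of the solution map, and can give more information on the multipliers. Directional differentiability for the bilateral parabolic obstacle problem, with no coupling to a second equation, was proved only recently \cite{BC}.

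We prove the theorem of \cite{CGSS} without approximating or differentiating the solution map. Let $j$ be the reduced cost and $\bu$ a minimizer. Let $\jh(u)$ be the cost that $u$ would produce if the phase variable were frozen at its optimal value. This is a convex quadratic functional. The main step is the estimate
\begin{equation}\label{idea}
|j(u)-\jh(u)|\le K\max_{p\in\B}\int_Qg_u\,p .
\end{equation}
Here $\B$ is the unit ball of the parabolic energy space, and $g_u$ depends linearly on $u-\bu$. The proof of \eqref{idea} uses the obstacle through its monotonicity and the bound $|\ph|\le1$. By the minimax theorem there is then a single $p\in K\B$ such that $\bu$ minimizes $\jh(u)+\int_Qg_up$. The optimality condition of this linear-quadratic problem gives the result, Theorem~\ref{main}.

The general ideas behind this argument are classical. Turning a Lipschitz estimate into a multiplier is the principle of exact penalization \cite[Prop.~2.4.3]{Clarke}; see \cite{YY} for variational inequality constraints in finite dimensions. Necessary conditions based on convex upper approximations go back to Pshenichnyi \cite{Psh}. Our energy estimate is a variant of the continuous dependence estimate in \cite[Thm.~2.2]{CSS}. What we add is the comparison with the frozen problem, measured in the norm dual to the one in which $p$ is sought.

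Theorem~\ref{main} has the whole conclusion of \cite[Thm.~5.1]{CGSS}, up to three misprints that are discussed in Remark~\ref{misprints}. Its hypotheses, (A1)--(A5) below, are weaker. We do not need $F_2\in C^3(\R)$, $\ph_0\in H^2(\Omega)$, separation of $\ph_0$ from $\pm1$, or boundedness of $w_0$ and $v_0$. Neither theorem imposes a sign or support condition on the multiplier $\Lambda$, so in both the first adjoint equation serves to determine $\Lambda$ from the adjoint state. The convergence of the deep quench approximation, also proved in \cite{CGSS}, is neither used nor reproved here.

Section~\ref{sec2} recalls the notion of solution and treats the linear thermal equation. Section~\ref{sec3} proves \eqref{idea}, and Section~\ref{sec4} derives the optimality conditions.

We close with the notation. We set
\[
H:=L^2(\Omega),\qquad V:=H^1(\Omega),\qquad W:=\{v\in H^2(\Omega):\ \dn v=0\text{ on }\Gamma\},
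\]
and write $\|\cdot\|$ and $\|\cdot\|_4$ for the norms of $H$ and $L^4(\Omega)$. The pairing between a space $Z$ and its dual $Z^*$ is $\langle\cdot,\cdot\rangle_Z$. An intersection of spaces carries the sum of the norms. Finally,
\[
(1*v)(t):=\int_0^tv(s)\,ds,\qquad(1\circledast v)(t):=\int_t^Tv(s)\,ds .
\]
The letter $C$ stands for constants that depend on the data of {\bf(CP)}, but not on $t\in[0,T]$ or on the admissible controls under consideration.

\section{Basic properties of the state system}\label{sec2}

The following hypotheses are in force from now on.
\begin{itemize}
\item[\bf(A1)] $\alpha$, $\beta$ and $\thc$ are positive constants.
\item[\bf(A2)] $F_2\in C^2(\R)$, and $F_2'$ is Lipschitz continuous.
\item[\bf(A3)] $\ph_0,w_0,v_0\in V$, and $|\ph_0|\le1$ a.e. in $\Omega$.
\end{itemize}
We first quote the result that gives {\bf(CP)} its meaning.

\begin{theorem}[{\cite[Thms.~2.1 and 2.2]{CSS}}]\label{wp}
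Under {\bf(A1)}--{\bf(A3)}, for every $u\in L^2(Q)$ there is exactly one triple $\Sol(u)=(\ph,w,\xi)$ with
\begin{gather*}
\ph\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W),\qquad\xi\in L^2(Q),\\
w\in H^2(0,T;V^*)\cap W^{1,\infty}(0,T;H)\cap H^1(0,T;V),
\end{gather*}
that satisfies \eqref{ss1} a.e. in $Q$, the initial conditions \eqref{ss4}, and
\begin{equation}\label{weak}
\langle\ddt w,v\rangle_V+\iO\nabla(\alpha\dt w+\beta w)\cdot\nabla v=\iO\big(u-F_2'(\ph)\dt\ph\big)v
\end{equation}
for all $v\in V$, a.e. in $(0,T)$.
\end{theorem}

In particular $|\ph|\le1$, so $F_2(\ph)$, $F_2'(\ph)$ and $F_2''(\ph)$ are bounded independently of $u$. All further regularity will come from the linear problem
\begin{equation}\label{lin}
\begin{gathered}
\langle\ddt z,v\rangle_V+\iO\nabla(\alpha\dt z+\beta z)\cdot\nabla v=\iO gv
\quad\text{for all }v\in V,\text{ a.e. in }(0,T),\\
z(0)=a,\qquad\dt z(0)=b .
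\end{gathered}
\end{equation}
The next lemma is standard. As in \cite[Sect.~5]{CGSS}, elliptic regularity is applied to the whole expression under the Laplacian.

\begin{lemma}\label{linlem}
For $g\in L^2(Q)$ and $a,b\in V$, problem \eqref{lin} has a unique solution $z\in H^2(0,T;V^*)\cap H^1(0,T;V)$. It belongs to $H^2(0,T;H)\cap C^1([0,T];V)$, and for $0<t\le T$
\begin{equation}\label{linest}
\|\ddt z\|_{L^2(Q_t)}+\|z\|_{C^1([0,t];V)}\le C\big(\|g\|_{L^2(Q_t)}+\|a\|_V+\|b\|_V\big).
\end{equation}
If $a=0$, then also $z\in H^1(0,T;W)$.
\end{lemma}

\begin{proof}
Expand in the eigenfunctions of the Neumann Laplacian. Each coefficient of $z$ solves a linear initial value problem of second order. This gives uniqueness, and existence when the data have finitely many modes. In that case put $\eta:=\alpha\dt z+\beta z$, so that
\begin{equation}\label{ode}
z(t)=e^{-\beta t/\alpha}a+\frac1\alpha\int_0^te^{-\beta(t-s)/\alpha}\eta(s)\,ds,
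\qquad\dt z=\frac{\eta-\beta z}{\alpha}.
\end{equation}
The choice $v=\dt\eta$ in \eqref{lin} gives
\[
\alpha\|\ddt z\|^2+\frac12\frac d{dt}\big(\beta\|\dt z\|^2+\|\nabla\eta\|^2\big)=\iO g\,(\alpha\ddt z+\beta\dt z).
\]
By the inequalities of Young and Gronwall, the right-hand side of \eqref{linest} bounds $\ddt z$ in $L^2(Q_t)$, and $\dt z$ and $\nabla\eta$ in $C^0([0,t];H)$. Since $z=a+1*\dt z$, it bounds $\eta$ in $C^0([0,t];V)$, and \eqref{ode} yields \eqref{linest}.

For general data, \eqref{linest} shows that the solutions for the truncated expansions form a Cauchy sequence in $H^2(0,T;H)\cap C^1([0,T];V)$. The limit satisfies \eqref{lin}--\eqref{ode}. Finally, $\eta$ is a weak solution of the Neumann problem for $-\Delta\eta=g-\ddt z\in L^2(Q)$. Hence $\eta\in L^2(0,T;W)$, and \eqref{ode} gives the last claim.
\end{proof}

\begin{corollary}\label{bound}
For $u\in\Uad$, the state satisfies $\|w\|_{C^1([0,T];V)}\le C$.
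\end{corollary}

\begin{proof}
We use the basic energy identity of \cite{CSS}. Multiply \eqref{ss1} by $\thc^2\dt\ph$, take $v=\dt w$ in \eqref{weak}, and add. The coupling terms cancel. Also $\xi\,\dt\ph=0$, because $\xi=0$ where $|\ph|<1$ and $\dt\ph=0$ a.e. where $|\ph|=1$. Thus
\begin{multline*}
\frac d{dt}\Big(\frac{\thc^2}2\|\nabla\ph\|^2+2\thc\iO F_2(\ph)+\frac12\|\dt w\|^2+\frac\beta2\|\nabla w\|^2\Big)\\
+\thc^2\|\dt\ph\|^2+\alpha\|\nabla\dt w\|^2=\iO u\,\dt w .
\end{multline*}
Since $F_2(\ph)$ is bounded, Gronwall's lemma gives $\|\dt\ph\|_{L^2(Q)}\le C$. Now apply Lemma~\ref{linlem} to \eqref{weak}.
\end{proof}

\section{A convex majorant of the reduced cost}\label{sec3}

On the cost functional we make the following assumptions.
\begin{itemize}
\item[\bf(A4)] $k_1,\dots,k_6,\ell\ge0$, \ $\ph_Q,w_Q,w_Q'\in L^2(Q)$, \ and \ $\ph_\Omega,w_\Omega,w_\Omega'\in H$.
\item[\bf(A5)] $k_6=0$ or $w_\Omega'\in V$.
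\end{itemize}
The reduced cost is $j(u):=\J((\ph,w),u)$, where $(\ph,w,\xi)=\Sol(u)$.

Fix any $\bu\in\Uad$, with state $(\bph,\bw,\bxi)$. For $u\in L^2(Q)$, let $z_u$ solve \eqref{lin} with $g=u-\bu$ and $a=b=0$. Then $\bw+z_u$ is the thermal displacement that $u$ produces when the phase variable is frozen at $\bph$. We define
\begin{equation}\label{frozen}
\jh(u):=\J((\bph,\bw+z_u),u),\qquad g_u:=\frac1{\thc^2}F_2'(\bph)\,\dt z_u .
\end{equation}
By Lemma~\ref{linlem}, $\jh$ is convex and continuous on $L^2(Q)$, and $u\mapsto g_u$ is affine and continuous from $L^2(Q)$ to itself. Moreover, $\jh(\bu)=j(\bu)$ and $g_{\bu}=0$.

Let $\B$ be the closed unit ball of
\[
\X:=L^\infty(0,T;H)\cap L^2(0,T;V).
\]
As a subset of $L^2(Q)$, it is convex and bounded, and it is closed by lower semicontinuity of the two norms. It is therefore weakly compact. For $g\in L^2(Q)$ we put
\[
N(g):=\max_{p\in\B}\int_Qg\,p,\qquad\text{so that}\quad0\le N(g)\le\|g\|_{L^2(Q)} .
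\]

\begin{proposition}\label{key}
Under {\bf(A1)}--{\bf(A5)}, there is a constant $K>0$ such that
\begin{equation}\label{major}
|j(u)-\jh(u)|\le K\,N(g_u)\qquad\text{for all }u\in\Uad .
\end{equation}
\end{proposition}

\begin{proof}
Let $(\ph,w,\xi)=\Sol(u)$. The true and the frozen state differ by
\[
\psi:=\ph-\bph,\qquad y:=w-\bw-z_u .
\]

\noindent{\bf First estimate: $y$ is controlled by $\psi$.}
Put $\delta:=F_2(\ph)-F_2(\bph)$. Then $|\delta|\le C|\psi|$ and $\delta(0)=0$, and $y$ solves \eqref{lin} with source $-\dt\delta$ and zero initial data. Integration in time gives, everywhere in $[0,T]$,
\begin{equation}\label{yeq}
\iO\dt y\,v+\iO\nabla\big(\alpha y+\beta\,(1*y)\big)\cdot\nabla v=-\iO\delta\,v\qquad\text{for all }v\in V.
\end{equation}
In other words, $1*y$ solves \eqref{lin} with source $-\delta$ and zero initial data. By Lemma~\ref{linlem},
\begin{equation}\label{yest}
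\|\dt y\|_{L^2(Q_t)}+\|y\|_{C^0([0,t];V)}\le C\|\psi\|_{L^2(Q_t)} .
\end{equation}
Evaluating \eqref{yeq} at time $T$, and using $\psi\in C^0([0,T];H)$, we also get
\begin{equation}\label{yT}
\|\dt y(T)\|_{V^*}\le C\|\psi\|_\X .
\end{equation}

\noindent{\bf Second estimate: $\psi$ is controlled by $N(g_u)$.}
Since $w-\bw=y+z_u$, the difference of the two phase equations is
\[
\dt\psi-\Delta\psi+\xi-\bxi
=\Big(\frac{\dt w}{\thc^2}-\frac2{\thc}\Big)\big(F_2'(\ph)-F_2'(\bph)\big)+\frac1{\thc^2}F_2'(\bph)\,\dt y+g_u .
\]
Add $\psi$ to both sides, multiply by $\psi$, and integrate over $Q_t$. By Corollary~\ref{bound} and the embedding $V\subset L^4(\Omega)$, the first term on the right contributes at most
\[
C\int_0^t(1+\|\dt w\|_4)\,\|\psi\|_4\,\|\psi\|\,ds\le\frac12\int_0^t\|\psi\|_V^2\,ds+C\int_{Q_t}|\psi|^2 .
\]
By \eqref{yest}, the second contributes at most $C\int_{Q_t}|\psi|^2$. Therefore
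\[
\frac12\|\psi(t)\|^2+\frac12\int_0^t\|\psi\|_V^2\,ds+\int_{Q_t}(\xi-\bxi)\psi
\le C\int_{Q_t}|\psi|^2+\int_{Q_t}g_u\psi .
\]
We have $(\xi-\bxi)\psi\ge0$ by monotonicity. If $\chi_t$ is the characteristic function of $Q_t$, then $\chi_t\psi$ lies in $\|\psi\|_\X\,\B$, so the last integral is at most $N(g_u)\|\psi\|_\X$. This bound does not depend on $t$, and Gronwall's lemma gives
\begin{equation}\label{psiest}
\|\psi\|_\X^2+\int_Q(\xi-\bxi)\psi\le C\,N(g_u)\,\|\psi\|_\X .
\end{equation}
In particular, $\|\psi\|_\X\le C\,N(g_u)$.

\medskip
\noindent{\bf Third estimate: the cost.}
The difference $j(u)-\jh(u)$ is a sum of six terms of the form
\[
\frac{k_i}2\int(A_i^2-B_i^2)=\frac{k_i}2\int(A_i-B_i)(A_i+B_i),
\]
with integrals over $Q$ or $\Omega$. The factors $A_i-B_i$ are, in order,
\[
\psi,\quad\psi(T),\quad y,\quad y(T),\quad\dt y,\quad\dt y(T).
\]
The functions $w$, $\bw$ and $z_u$ are bounded in $C^1([0,T];V)$, and $|\ph|,|\bph|\le1$. For $i\le5$, the factor $A_i+B_i$ is thus bounded in $L^2$, while $A_i-B_i$ has $L^2$ norm at most $C\|\psi\|_\X$ by \eqref{yest}. If $k_6\ne0$, then
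\[
A_6+B_6=\dt(w+\bw+z_u)(T)-2w_\Omega'
\]
is bounded in $V$ by {\bf(A5)}, and we use \eqref{yT}. Altogether $|j(u)-\jh(u)|\le C\|\psi\|_\X$, and \eqref{major} follows from the second estimate.
\end{proof}

The existence of minimizers, first shown in \cite[Cor.~4.2]{CGSS}, is a by-product. It is not needed in Section~\ref{sec4}.

\begin{corollary}
Under {\bf(A1)}--{\bf(A5)}, problem {\bf(CP)} has a solution.
\end{corollary}

\begin{proof}
Take for $\bu\in\Uad$ the weak limit in $L^2(Q)$ of a minimizing sequence $\{u_n\}$. By Lemma~\ref{linlem}, $\dt z_{u_n}\to0$ weakly in $H^1(Q)$, hence strongly in $L^2(Q)$. So $N(g_{u_n})\to0$. By \eqref{major} and the convexity and continuity of $\jh$, we get $\lim j(u_n)=\lim\jh(u_n)\ge\jh(\bu)=j(\bu)$.
\end{proof}

\section{First-order necessary optimality conditions}\label{sec4}

Assume {\bf(A1)}--{\bf(A5)}, and let $\bu$ now be a minimizer of {\bf(CP)}, with state $(\bph,\bw,\bxi)$. As in \cite{CGSS}, we use the space
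\[
\QQ:=\{v\in H^1(0,T;V^*)\cap L^2(0,T;V):\ v(0)=0\},
\]
which embeds continuously in $C^0([0,T];H)$, and the data
\begin{align*}
f&:=k_3\big(1\circledast(\bw-w_Q)\big)+k_4(\bw(T)-w_\Omega)+k_5(\dt\bw-w_Q'),\\
q_T&:=k_6(\dt\bw(T)-w_\Omega'),\\
p_T&:=k_2(\bph(T)-\ph_\Omega)-F_2'(\bph(T))\,q_T .
\end{align*}
Clearly $f\in L^2(Q)$ and $p_T\in H$. By Corollary~\ref{bound} and {\bf(A5)}, $q_T\in V$. We look for $(p,q,\Lambda)$ solving the adjoint system
\begin{align}
&\langle\Lambda,v\rangle_\QQ=-\int_0^T\langle\dt v,p\rangle_V\,dt+\iO p_T\,v(T)
+\int_QF_2'(\bph)\,\dt q\,v-\int_Q\nabla p\cdot\nabla v\notag\\
&\qquad+\int_Q\Big(\frac{\dt\bw}{\thc^2}-\frac2{\thc}\Big)F_2''(\bph)\,p\,v+k_1\int_Q(\bph-\ph_Q)\,v
\qquad\text{for all }v\in\QQ,\label{adj1}\\[2mm]
&-\iO\dt q\,v+\iO\nabla\big(\alpha q+\beta\,(1\circledast q)\big)\cdot\nabla v
-\frac1{\thc^2}\iO F_2'(\bph)\,p\,v=\iO f\,v\notag\\
&\qquad\text{for all }v\in V,\text{ a.e. in }(0,T),\label{adj2}\\[2mm]
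&q(T)=q_T,\label{adj3}
\end{align}
and the variational inequality
\begin{equation}\label{vi}
\int_Q(q+2\ell\,\bu)(u-\bu)\ge0\qquad\text{for all }u\in\Uad .
\end{equation}
The datum $p_T$ is written $p(T)$ in \cite{CGSS}. There as here, $p$ is only asserted to lie in $\X$, and its terminal condition is imposed through the second term on the right of \eqref{adj1}.

We use the minimax theorem in the following form \cite[Ch.~VI, Props.~1.2 and 2.1]{ET}. Let $A$ and $B$ be nonempty, bounded, closed, convex subsets of a Hilbert space. Let $L:A\times B\to\R$ be convex and continuous in its first variable, and concave and continuous in its second. Then $\min_A\max_BL=\max_B\min_AL$, and the extrema are attained.

\medskip
\noindent{\bf First step: construction of $p$.}
Apply this theorem in $L^2(Q)$ to
\[
L(u,p):=\jh(u)+\int_Qg_u\,p,\qquad(u,p)\in\Uad\times K\B .
\]
By Proposition~\ref{key} and the optimality of $\bu$, every $u\in\Uad$ satisfies
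\[
\max_{p\in K\B}L(u,p)=\jh(u)+K\,N(g_u)\ge j(u)\ge j(\bu).
\]
Hence there is one $p\in K\B\subset\X$ such that
\[
L(u,p)\ge j(\bu)=L(\bu,p)\qquad\text{for all }u\in\Uad .
\]
The derivative of the quadratic functional $L(\cdot,p)$ at $\bu$ in the direction $u-\bu$ is therefore nonnegative. In the terms with $k_3$ and $k_4$ we insert $z_u=1*\dt z_u$ and use the identity
\begin{equation}\label{fubini}
\int_Q(1*v_1)\,v_2=\int_Qv_1\,(1\circledast v_2).
\end{equation}
The result is that, for all $u\in\Uad$,
\begin{equation}\label{primal}
\int_Q\Big(f+\frac1{\thc^2}F_2'(\bph)\,p\Big)\dt z_u+\iO q_T\,\dt z_u(T)+2\ell\int_Q\bu\,(u-\bu)\ge0 .
\end{equation}

\noindent{\bf Second step: construction of $q$.}
Put $G:=f+\thc^{-2}F_2'(\bph)\,p\in L^2(Q)$. Let $\zeta$ solve \eqref{lin} with source $t\mapsto G(T-t)$ and data $a=0$, $b=q_T$, and set $q(t):=(\dt\zeta)(T-t)$. Then $(1\circledast q)(t)=\zeta(T-t)$, so \eqref{lin} becomes \eqref{adj2}--\eqref{adj3}. By Lemma~\ref{linlem},
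\[
q\in H^1(0,T;H)\cap C^0([0,T];V)\cap L^2(0,T;W).
\]
Test the equation for $z_u$ with $q$, integrate by parts in time, and use \eqref{fubini}. Then use \eqref{adj2} with $v=\dt z_u$. This gives
\begin{align}
\int_Qq\,(u-\bu)
&=\iO q_T\,\dt z_u(T)-\int_Q\dt q\,\dt z_u+\int_Q\nabla\big(\alpha q+\beta\,(1\circledast q)\big)\cdot\nabla\dt z_u\notag\\
&=\iO q_T\,\dt z_u(T)+\int_QG\,\dt z_u .\label{dual}
\end{align}
Thus \eqref{primal} is exactly \eqref{vi}.

\medskip
\noindent{\bf Third step: construction of $\Lambda$.}
We check that the right-hand side of \eqref{adj1} is a continuous linear functional of $v\in\QQ$. The first and fourth terms are continuous because $p\in L^2(0,T;V)$. The second is continuous because $p_T\in H$ and $\QQ\subset C^0([0,T];H)$. In the other terms $v$ is multiplied by a function in $L^2(Q)$. For $\dt\bw\,p$, this follows from $\dt\bw\in L^\infty(0,T;L^4(\Omega))$ and $p\in L^2(0,T;L^4(\Omega))$. So \eqref{adj1} defines an element $\Lambda\in\QQ^*$.

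\medskip
These three steps prove our main result.

\begin{theorem}\label{main}
Assume {\bf(A1)}--{\bf(A5)}. Let $\bu\in\Uad$ be any minimizer of {\bf(CP)}, and let $(\bph,\bw,\bxi)=\Sol(\bu)$. Then there exist
\begin{gather*}
p\in L^\infty(0,T;H)\cap L^2(0,T;V),\qquad\Lambda\in\QQ^*,\\
q\in H^1(0,T;H)\cap L^\infty(0,T;V)\cap L^2(0,T;W)
\end{gather*}
that satisfy the adjoint system \eqref{adj1}--\eqref{adj3} and the variational inequality \eqref{vi}.
\end{theorem}

For $\ell>0$, inequality \eqref{vi} is equivalent to the usual projection formula
\[
\bu=\max\big\{u_*,\min\{u^*,-q/(2\ell)\}\big\}\quad\text{a.e. in }Q.
\]

\begin{remark}\label{misprints}
The formulas in the arXiv version of \cite[Thm.~5.1]{CGSS} differ from \eqref{adj1}--\eqref{vi} in three places. The test function is missing from the $k_1$ term of \eqref{adj1}. The memory term in \eqref{adj2} has the coefficient $-1$ instead of $\beta$ (it is $-\beta$ in the approximating systems). Finally, \eqref{vi} has $\ell$ instead of $2\ell$. These slips do not affect the method of \cite{CGSS}. The first correction is evident, and the following example shows that the other two are necessary.

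Take $F_2(r)=1-r^2$, zero initial data, $k_5=1$, $\ell=1/2$, and all other $k_i$ equal to zero. Since $F_2'(0)=0$, every control gives $\ph\equiv0$. Hence $j=\jh$ is convex. Let $e$ be a Neumann eigenfunction with $-\Delta e=\lambda e$ and $\lambda>0$. Put $\tau:=T-t$ and $\bu:=\tau e$, and take $u^*=-u_*=1+\|\bu\|_{L^\infty(Q)}$. Choose $w_Q'$ so that
\[
f=\dt\bw-w_Q'=-\big(1+\alpha\lambda\tau+\tfrac12\beta\lambda\tau^2\big)e .
\]
Then $q=-\bu$ solves \eqref{adj2}--\eqref{adj3}. By \eqref{dual}, the derivative of $j$ vanishes at $\bu$, so $\bu$ is a minimizer.

Suppose that the theorem held with constants $c$ and $\widetilde\beta$ in place of $2\ell$ in \eqref{vi} and $\beta$ in \eqref{adj2}. The box constraints are inactive, so $q=-c\tau e$, and \eqref{adj2} becomes
\[
c\big(1+\alpha\lambda\tau+\tfrac12\widetilde\beta\lambda\tau^2\big)=1+\alpha\lambda\tau+\tfrac12\beta\lambda\tau^2
\qquad\text{for }0<\tau<T.
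\]
This forces $c=1=2\ell$ and $\widetilde\beta=\beta$.
\end{remark}

\begin{remark}
In Theorem~\ref{main} one can also arrange that $\bxi\,p=0$ a.e. in $Q$. Complementarity conditions of this kind are familiar for obstacle problems \cite{Barbu,MP}, but none is contained in \cite[Thm.~5.1]{CGSS}.

Indeed, $\xi\psi\ge0\ge\bxi\psi$, so \eqref{psiest} and \eqref{linest} give a constant $C_0$ with
\[
\int_Q|\bxi\psi|\le C_0\,\|u-\bu\|_{L^2(Q)}\,\|\psi\|_\X .
\]
For $\varepsilon>0$, consider the closed convex sets
\[
\mathcal U_\varepsilon:=\{u\in\Uad:\ \|u-\bu\|_{L^2(Q)}\le\varepsilon\},\qquad
\B_\varepsilon:=\Big\{p\in\B:\ \int_Q|\bxi p|\le C_0\varepsilon\Big\}.
\]
If $u\in\mathcal U_\varepsilon$, then $\chi_t\psi\in\|\psi\|_\X\,\B_\varepsilon$ for all $t$. The proof of Proposition~\ref{key} and the first step above therefore apply to $\mathcal U_\varepsilon$ and $\B_\varepsilon$, with the same $K$. They yield $p_\varepsilon\in K\B_\varepsilon$ satisfying \eqref{primal} for $u\in\mathcal U_\varepsilon$, and hence for $u\in\Uad$ by linearity in $u-\bu$. Let $p\in K\B$ be a weak limit point of $p_\varepsilon$ in $L^2(Q)$ as $\varepsilon\searrow0$. It satisfies \eqref{primal}, and $\int_Q|\bxi p|=0$ by weak lower semicontinuity. The second and third steps then provide $q$ and $\Lambda$.
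\end{remark}

\end{document}
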